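# Almost Sure Rates and Coherent Updates in Proximal Variance-Reduced Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** SAGA, L-SVRG and their relatives overwrite each stored gradient with some probability $\eta$ per iteration. On well-conditioned problems, their mean-square rate is limited by $\eta$, whether the gradients are overwritten together or separately. We ask how fast a single run converges, and find that this distinction then matters. For small step-sizes $\lambda$ in the regime where the memory is the bottleneck, we determine the worst-case almost sure rates of SAGA and L-SVRG, including the leading constants. With $n$ functions and condition number $\kappa=L/\mu$, SAGA with $\lambda\sim1/(n\mu)$ has rate $(2-\log\kappa/\log n)/n$, while L-SVRG has rate $\eta\log(1/(\lambda L))$. We also determine how large the blocks of simultaneously overwritten gradients must be before they help. The guarantees cover all smooth strongly convex problems with a proximal term and are attained by least squares problems.

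## 1 Introduction

Many estimation problems amount to minimizing an average of a large number of convex functions. Variance-reduced stochastic gradient methods, such as SVRG [8], SAGA [4] and L-SVRG [7, 10], solve them at a linear rate by correcting each sampled gradient with a memory of older ones. The methods differ mainly in the rule for overwriting this memory.

Morin and Giselsson [11] analyzed a general algorithm in which the rule is an arbitrary random sampling. Their bounds depend on it through the *update frequency* $\eta$ and through whether the update is *coherent*, meaning that all stored gradients are replaced at once. Except in a degenerate noise-free case, their rate is below $\eta$ with or without coherence. Their complexity bound for L-SVRG is accordingly worse than that for SAGA. The analyses in [3, 13] have the same limit.

The limit is real for the mean-square error, because a stored gradient survives $k$ iterations with probability $(1-\eta)^k$. But this event is exponentially rare, and a user observes one run. We therefore ask for the rate of that run, and whether it too is determined by the update frequency.

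It is not. Let the memory be overwritten in $m$ blocks, and put $m_*=\min\{m,1/(\lambda\mu)\}$. When the memory is the bottleneck, we show that the squared error of a run decays like $e^{-\rho k}$, where in the worst case

$$
\rho\sim\eta\log\frac1{\lambda L}\quad\text{for one block},\qquad
\rho\sim\eta\Big(1+\frac{\log(1/(\lambda L))}{\log m_*}\Big)\quad\text{for many separately updated blocks}.
$$

The guarantees hold almost surely and come with explicit tail bounds. The matching lower bounds hold almost surely for SAGA and L-SVRG. For the other two methods studied in [11], and for their block versions, they hold with probability tending to one over polynomially long horizons. One consequence is that the ranking of SAGA and L-SVRG is reversed, by a factor of order $\log n$.

The closest earlier work is that of Hannah, Liu, O'Connor and Yin [5]. They showed that SVRG can contract the expected error by $O(\sqrt{\kappa/n})$ per epoch, whereas SAGA needs $\Omega(n\log(1/\epsilon))$ iterations to make its expected error small. The logarithmic gain from a common snapshot is thus theirs. We double its exponent, show that the new constant is exact, and extend the guarantee to general samplings. A lower bound in expectation says nothing about typical runs, so our lower bounds need a different argument. Almost sure convergence of SAGA was studied in [12] and high-probability bounds in [14], but neither gives a rate above $\eta$. The use of small moments to study sample paths is classical for linear stochastic systems [1].

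## 2 Preliminaries

Norms are Euclidean and logarithms are natural. The history before the draw in iteration $k$ is $\mathcal F_k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We write $a\sim b$ if $a/b\to1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A convex $L$-smooth function satisfies $\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$. The proximal operator of a closed, convex and proper function is non-expansive.

We use the inequalities of Chernoff, Kolmogorov, Paley–Zygmund and Berry–Esseen, and the strong law for martingale differences with bounded second moments. Ville's inequality states that a nonnegative supermartingale satisfies $P(\sup_k Z_k\ge t)\le\mathbb EZ_0/t$. Two further results are needed.

**Kashin's theorem [9].** For every $d$ there are two orthonormal bases of $\mathbb R^d$ whose vectors $v_1,\dots,v_{2d}$ satisfy $\sum_j|\langle v_j,x\rangle|\ge c\sqrt d\,\|x\|$ for all $x$.

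**Hoeffding's comparison [6, Theorem 4].** If $U$ is a uniformly random subset of $\{1,\dots,m\}$ of size $\eta m$, then for every fixed subset $A$ and every $z>0$,

$$
\mathbb E\,z^{|A\cap U|}\le(1-\eta+\eta z)^{|A|}.\tag{1}
$$

If indices instead enter $U$ independently with probability $\eta$, then (1) is an equality.

## 3 Problem and Algorithm

The problem is to minimize $g(x)+F(x)$ over $\mathbb R^d$, where $F=\frac1n\sum_{i=1}^nf_i$.

**Assumption 3.1 (Problem Properties).** The function $g$ is closed, convex and proper, each $f_i$ is convex and $L_i$-smooth, and $F$ is $\mu$-strongly convex.

The solution is denoted by $x^\star$. We study the algorithm of [11] with equal update frequencies.

> **Algorithm 1 (PVRSG).** Given $\lambda>0$, $x^0$ and $y_1^0,\dots,y_n^0$, repeat for $k=0,1,\dots$
>
> **Sampling:** Draw an index $I^k$ and a set $U^k\subseteq\{1,\dots,n\}$.
>
> **Primal update:** $x^{k+1}=\operatorname{prox}_{\lambda g}\Big(x^k-\frac\lambda n\big(\frac1{p_{I^k}}(\nabla f_{I^k}(x^k)-y^k_{I^k})+\sum_iy_i^k\big)\Big)$.
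>
> **Dual update:** $y_i^{k+1}=\nabla f_i(x^k)$ if $i\in U^k$, and $y_i^{k+1}=y_i^k$ otherwise.

The pairs $(I^k,U^k)$ are i.i.d., with $P(I^k=i)=p_i>0$ and $P(i\in U^k)=\eta\in(0,1)$. The two members of a pair may be dependent. Put

$$
L=\max_i\frac{L_i}{np_i},\qquad\kappa=\frac L\mu\ge1,\qquad h=\lambda L,\qquad M=\frac1{\lambda\mu}=\frac\kappa h .
$$

Throughout, we assume $\lambda\mu\ge\eta/2$, that is, $\eta M\le2$. This is the regime in which the update frequency is smaller than the primal rate $2\lambda\mu$.

**Definition 3.1 (Block Coherence).** The dual update is *$m$-coherent* if the indices can be partitioned into $m$ blocks such that $U^k$ is always a union of blocks. We then write $m_*=\min\{m,M\}$.

Every update is $n$-coherent, and the coherent updates of [11] are $1$-coherent.

**Definition 3.2 (Almost Sure Rate).** The rate $\rho^\star$ is the supremum of all $\rho$ such that

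$$
\liminf_{k\to\infty}-\tfrac1k\log\|x^k-x^\star\|^2\ge\rho\quad\text{almost surely}
$$

for every dimension, every initial point and every problem satisfying Assumption 3.1 with the given constants.

The four special cases in [11] are the following. In the last three, $U^k$ is independent of $I^k$.

**SAGA:** $U^k=\{I^k\}$ and $p_i=\eta=1/n$.

**L-SVRG:** $U^k$ contains all indices with probability $\eta$ and is empty otherwise.

**IL-SVRG:** Each index enters $U^k$ independently with probability $\eta$.

**q-SAGA:** $U^k$ is a uniformly random set of $q=\eta n$ indices.

The *block versions* of the last two apply the same rule to $m$ blocks of equal size in place of the $n$ indices.

## 4 Convergence Analysis

The main results of this section are Theorems 4.1 and 4.2. Assumption 3.1 is in force, and all proofs are in the appendices. Define

$$
a_i^k=\frac{\nabla f_i(x^k)-\nabla f_i(x^\star)}{np_i},\qquad b_i^k=\frac{y_i^k-\nabla f_i(x^\star)}{np_i},\qquad G_k=\langle\nabla F(x^k)-\nabla F(x^\star),x^k-x^\star\rangle,
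$$

$$
X_k=\|x^k-x^\star\|^2,\qquad B_k=\sum_ip_i\|b_i^k\|^2,\qquad\Phi_k=X_k+\lambda^2MB_k .
$$

We start from the usual mean-square inequalities, variants of which appear in [7, 11].

**Lemma 4.1 (Second Moments).** We have $G_k\ge\mu X_k$, $\sum_ip_i\|a_i^k\|^2\le LG_k$, and

$$
\mathbb E_kX_{k+1}\le X_k-2\lambda(1-h)G_k+2\lambda^2B_k,\qquad\mathbb E_kB_{k+1}\le(1-\eta)B_k+\eta LG_k.\tag{2}
$$

*Proof.* See Appendix A.

The factor $1-\eta$ in (2) is a survival probability, so it is the same for every power of the stored errors. If a moment of order $2\theta<2$ decays at rate $\eta$, then a typical squared error decays at rate $\eta/\theta$. The aim is therefore to close the recursion with $\theta$ as small as possible.

**Proposition 4.1.** Let $\mathcal P_k\le\mathcal Q_k$ and $\mathcal D_k$ be nonnegative adapted sequences such that

$$
\mathbb E_k\mathcal P_{k+1}\le\mathcal P_k-\alpha\mathcal Q_k+\beta\mathcal D_k,\qquad\mathbb E_k\mathcal D_{k+1}\le(1-\eta)\mathcal D_k+\eta\nu\mathcal Q_k,\tag{3}
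$$

with $\alpha,\beta,\nu>0$. If $\beta\nu\le\delta^2\alpha$ for some $\delta\in(0,1)$, then $\mathcal L_k=\mathcal P_k+\frac\beta{\delta\eta}\mathcal D_k$ satisfies

$$
\mathbb E_k\mathcal L_{k+1}\le\big(1-(1-\delta)\min\{\alpha,\eta\}\big)\mathcal L_k .
$$

*Proof.* See Appendix A.

The next two lemmas supply such sequences. In both, $h\le1/24$ and $\alpha=2\theta(1-12h)/M$, and we set $\mathcal Q_k=0$ when $\mathcal P_k=0$.

**Lemma 4.2 (Small Moments).** For $\theta\in[\frac12,1]$, the inequalities (3) hold with

$$
\mathcal P_k=X_k^\theta,\quad\mathcal Q_k=X_k^{\theta-1}\frac{G_k}\mu,\quad\mathcal D_k=\sum_ip_i\|b_i^k\|^{2\theta},\quad\beta=48\lambda^{2\theta},\quad\nu=(L\mu)^\theta .
$$

*Proof.* See Appendix A.

**Lemma 4.3 (Small Moments, Block Updates).** For an $m$-coherent update and $\theta\in(0,1]$, the inequalities (3) hold with

$$
\mathcal P_k=\Phi_k^\theta,\qquad\mathcal Q_k=\Phi_k^{\theta-1}\Big(\frac{G_k}\mu+\lambda^2MB_k\Big),\qquad\mathcal D_k=\sum_{\text{blocks }A}\Big(\sum_{i\in A}p_i\|b_i^k\|^2\Big)^\theta,
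$$

$\beta=4\theta(\lambda^2M)^\theta/M$ and $\nu=m^{1-\theta}(L\mu)^\theta$.

*Proof.* See Appendix A.

**Theorem 4.1 (PVRSG Almost Sure Convergence).** Let the dual update be $m$-coherent, let $\delta\in(0,\frac12)$, and let $h\le\delta^2/96$. Put

$$
\theta=\frac{\log(96m_*/\delta^2)}{\log(m_*/h)},\qquad\rho=(1-2\delta)\min\Big\{2\lambda\mu,\frac\eta\theta\Big\}.
$$

Then $\rho^\star\ge\rho$, and for every $t>0$,

$$
P\big(X_k>t\,\Phi_0e^{-\rho k}\text{ for some }k\ge0\big)\le\frac{49}{\delta\eta\,t^\theta}.
$$

*Proof.* See Appendix B.

For a bounded number of blocks, Theorem 4.1 loses a constant factor. The next theorem removes this loss for coherent updates. It is stated in terms of the *cover time*, the first time by which every stored gradient has been replaced.

**Theorem 4.2 (PVRSG Almost Sure Convergence, Cover Time).** Let $h<1/7$, and put

$$
\tau=\min\{k:U^0\cup\dots\cup U^{k-1}=\{1,\dots,n\}\},\qquad s=\Big\lceil\frac M{2(1-h)}\log\frac1{\eta\kappa}\Big\rceil .
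$$

Then

$$
\rho^\star\ge\frac{\log(1/(7h))}{\mathbb E\tau+s}.
$$

More precisely, there are stopping times $0=\sigma_0<\sigma_1<\cdots$, with i.i.d. increments distributed as $\tau+s$, such that for all $\epsilon>0$,

$$
P\Big(\sup_{k\ge\sigma_j}X_k\ge\epsilon\Big)\le\frac{2\lambda\mu}\eta\cdot\frac{(7h)^j\,\Phi_0}\epsilon .
$$

*Proof.* See Appendix B.

## 5 Lower Bounds

We now show that the leading constants cannot be improved. All parameters may depend on $n$, and limits are taken as $n\to\infty$.

**Assumption 5.1 (Large Data Regime).** We have $p_i=1/n$, $L_i=L$, $\kappa\ge4$, $\eta\ge1/n$ and $h\le n^{-c_0}$ for a fixed $c_0>0$.

Together with $\eta M\le2$, this gives $2/n\le2\eta\le h$. In both theorems below, $g=0$, the $f_i$ are quadratic, $x^0\ne x^\star$ and $y_i^0=\nabla f_i(x^0)$.

**Theorem 5.1 (Lower Bound, Coherent Updates).** Under Assumption 5.1, there is a one-dimensional problem on which L-SVRG satisfies

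$$
\liminf_{k\to\infty}-\tfrac1k\log X_k\le(1+o(1))\,\eta\log(1/h)\quad\text{almost surely}.
$$

*Proof.* See Appendix B.

**Theorem 5.2 (Lower Bound, Incoherent Updates).** Let Assumption 5.1 hold. Consider SAGA, IL-SVRG or q-SAGA, for which $m=n$, or a block version with $m\ge n^{c_0}$. Put

$$
\bar\rho=\eta\Big(1+\frac{\log(1/h)}{\log m_*}\Big).
$$

There is a problem with the following properties.

1. If $k=k(n)$ is bounded by a polynomial in $n$ and $\eta k/\log n\to\infty$, then $\sup_{t\ge k}X_t\ge e^{-(1+o(1))\bar\rho k}X_0$ with probability tending to one.
2. For SAGA, $\liminf_{k\to\infty}-\frac1k\log X_k\le(1+o(1))\bar\rho$ almost surely.

*Proof.* See Appendix B.

The proof explains the form of $\bar\rho$. Gradients stored at about the same time continue to disturb the iterate for about $\eta^{-1}\log m_*$ iterations. The last of them pass on a fraction of about $h/m_*$ of their squared size to the next generation.

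On both problems we also show that $\mathbb E(X_k+X_{k+1})\ge c'(1-\eta)^k$, with $c'>0$ independent of $k$. Rates above $-\log(1-\eta)$ are thus out of reach of any bound on $\mathbb EX_k$.

## 6 Special Cases

Combining the two previous sections gives exact rates. Assumption 5.1 holds in all three corollaries.

**Corollary 6.1 (SAGA, Exact Rate).** If $\liminf n\lambda\mu\ge1$, then

$$
\rho^\star\sim\frac1n\Big(1+\frac{\log(\lambda L)}{\log(\lambda\mu)}\Big).
$$

In particular, the step-size recommended in [11] satisfies $\lambda\sim1/(n\mu)$ and gives $\rho^\star\sim\frac1n\big(2-\frac{\log\kappa}{\log n}\big)$.

*Proof.* See Appendix C.

**Corollary 6.2 (L-SVRG, Exact Rate).** If $\lambda\mu/(\eta\log n)\to\infty$, then $\rho^\star\sim\eta\log\frac1{\lambda L}$.

*Proof.* See Appendix C.

**Corollary 6.3 (IL-SVRG, q-SAGA and Block Versions).** In the setting of Theorem 5.2, let $\liminf2\lambda\mu/\bar\rho\ge1$. Then $\rho^\star\ge(1-o(1))\bar\rho$. For the problem and the horizons of that theorem,

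$$
-\frac1{\bar\rho k}\log\sup_{t\ge k}\frac{X_t}{X_0}\to1\quad\text{in probability}.
$$

*Proof.* See Appendix C.

For $m=n$ we have $\bar\rho\le(2+o(1))\eta$. L-SVRG and IL-SVRG therefore differ by a factor of order $\log n$, although they share the primal sampling and the update frequency.

## 7 Sampling Design

Corollary 6.3 shows how much coherence is needed. Grouping the updates into blocks has no effect at leading order until the number of blocks falls below $M=1/(\lambda\mu)$, the relaxation time of the primal iterate. Below that point the rate grows as the number of blocks decreases.

To compare costs, we count one gradient per iteration for SAGA and $1+n\eta$ for L-SVRG, as in [11]. Let $\mathcal C$ be this number divided by $\rho^\star$. As $\epsilon\to0$, almost every run reaches and keeps accuracy $\epsilon$ within $(\mathcal C+o(1))\log(1/\epsilon)$ gradient evaluations.

**Corollary 7.1 (Almost Sure Complexity).** Let $p_i=1/n$, $L_i=L$ and $4\le\kappa\le n^{1-c_0}$. Then

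$$
\mathcal C\sim\frac n{2-\log\kappa/\log n}\quad\text{for SAGA with }\lambda\sim\frac1{n\mu},
$$

$$
\mathcal C\sim\frac n{\log(n/\kappa)}\quad\text{for L-SVRG with }\eta=\frac{\log n}n,\quad\lambda=\frac{\log^3n}{n\mu}.
$$

With a frequency of order $(n\kappa)^{-1/2}$, as recommended in [11], L-SVRG has $\mathcal C\ge(2-o(1))\,n/\log(n/\kappa)$ for every step-size $\lambda\ge\eta/(2\mu)$ allowed by Assumption 5.1.

*Proof.* See Appendix C.

## 8 Conclusion

The update frequency limits the mean-square rate of these methods, but individual runs are faster. The gain is at most a factor of two for SAGA and is logarithmic for L-SVRG. Coherence accounts for the difference.

The exact constants are asymptotic and concern equal frequencies and $\lambda L\to0$. For IL-SVRG, q-SAGA and their block versions, we have proved the lower bound over polynomial horizons only. An almost sure version would need control of extremely rare cancellations, which for SAGA and L-SVRG we obtain from the invertibility of one iteration.

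## Appendix A Proofs of Proposition and Lemmas

We omit the iteration index, mark the next iterate by $+$, and write $z=x-x^\star$.

**Proof of Lemma 4.1.** The first two claims follow from strong convexity and smoothness. Let $\xi=b_I-\sum_ip_ib_i$. Since $x^\star=\operatorname{prox}_{\lambda g}(x^\star-\lambda\nabla F(x^\star))$, non-expansiveness gives

$$
X_+\le\|z-\lambda a_I+\lambda\xi\|^2.\tag{4}
$$

Here $\mathbb E\xi=0$, $\mathbb E\langle a_I,z\rangle=G$ and $\mathbb E\|a_I-\xi\|^2\le2LG+2B$. This proves the first inequality in (2). The second holds because $b_i$ is replaced by $a_i$ with probability $\eta$. ∎

**Proof of Proposition 4.1.** By (3),

$$
\mathbb E\mathcal L_+\le\mathcal L-\Big(\alpha-\frac{\beta\nu}\delta\Big)\mathcal Q-\Big(\frac\beta\delta-\beta\Big)\mathcal D\le\mathcal L-(1-\delta)\alpha\mathcal P-(1-\delta)\eta\cdot\frac\beta{\delta\eta}\mathcal D.\qquad∎
$$

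**Proof of Lemma 4.2.** The argument adapts the von Bahr–Esseen inequality [2]. For $z\ne0$, let $\psi(t)=\min\{X^{\theta-1}t^2,t^{2\theta}\}$. We claim that

$$
\|z+v\|^{2\theta}\le X^\theta+2\theta X^{\theta-1}\langle z,v\rangle+6\psi(\|v\|).
$$

For $\|v\|\le\|z\|$, this follows from the tangent inequality for the concave function $t^\theta$ at $X$. For $\|v\|\ge\|z\|$, the left side is at most $4\|v\|^{2\theta}$, and the linear term is at least $-2\|v\|^{2\theta}$ because $2\theta\ge1$.

The function $\sqrt\psi$ is increasing and concave and vanishes at zero, so $\psi(s+t)\le2\psi(s)+2\psi(t)$. Take $v=-\lambda a_I+\lambda\xi$. By (4) and $\mathbb E\|\xi\|^{2\theta}\le4\mathcal D$,

$$
\mathbb EX_+^\theta\le X^\theta-2\theta\lambda X^{\theta-1}G+12\lambda^2LX^{\theta-1}G+48\lambda^{2\theta}\mathcal D .
$$

Since $\lambda X^{\theta-1}G=\mathcal Q/M$ and $2\theta\ge1$, this gives the first inequality in (3). If $z=0$, then $a_I=0$ and that inequality follows directly from (4).

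For the second, Jensen's inequality and $G/\mu\ge X$ give $\sum_ip_i\|a_i\|^{2\theta}\le(LG)^\theta\le(L\mu)^\theta\mathcal Q$. ∎

**Proof of Lemma 4.3.** The case $\Phi=0$ is trivial. Let $\Gamma=G/\mu+\lambda^2MB\ge\Phi$. By (2) and $\eta M\le2$,

$$
\mathbb E\Phi_+\le\Phi-2\lambda(1-2h)G+2\lambda^2B\le\Phi-\frac{2(1-2h)}M\Gamma+4\lambda^2B .
$$

The first inequality in (3) now follows from the tangent inequality for $t^\theta$ at $\Phi$, together with $\Phi^{\theta-1}\lambda^2B\le(\lambda^2MB)^\theta/M$ and $B^\theta\le\mathcal D$.

Each block is overwritten as a whole with probability $\eta$. Hölder's inequality therefore gives $\mathbb E\mathcal D_+\le(1-\eta)\mathcal D+\eta m^{1-\theta}(LG)^\theta$. Finally, $(G/\mu)^\theta\le\Gamma^\theta\le\mathcal Q$. ∎

## Appendix B Proofs of Theorems

### Proof of Theorem 4.1

The definition of $\theta$ says that $96h^\theta m_*^{1-\theta}=\delta^2$, and the bound on $h$ gives $\theta\le1$.

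If $m_*=M$, then $\theta\ge\frac12$ because $M\ge1/h$, and Lemma 4.2 applies with $\beta\nu/\alpha\le96h^\theta M^{1-\theta}$. If $m_*=m$, then Lemma 4.3 applies with $\beta\nu/\alpha\le4h^\theta m^{1-\theta}$.

In both cases, Proposition 4.1 and $12h\le\delta$ show that $e^{\theta\rho k}\mathcal L_k$ is a supermartingale. Also $\mathcal L_k\ge X_k^\theta$ and $\beta\mathcal D_0\le48\Phi_0^\theta$, so that $\mathcal L_0\le49\Phi_0^\theta/(\delta\eta)$. Ville's inequality gives the tail bound. Letting $t\to\infty$ shows that $\sup_ke^{\rho k}X_k$ is finite almost surely. ∎

### Proof of Theorem 4.2

Put $\omega=\lambda\mu/\eta\ge\frac12$ and $V_k=X_k+2\lambda^2B_k/\eta\le2\omega\Phi_k$. By (2), $\mathbb E_kV_{k+1}\le V_k-\lambda G_k$. Hence $\mathbb E\sum_kG_k\le V_0/\lambda$ and, by optional stopping, $\mathbb EX_\tau\le V_0$.

Consider everything that is ever written to the memory,

$$
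A=\sum_{k\ge0}\sum_{i\in U^k}p_i\|a_i^k\|^2 .
$$

It satisfies $\mathbb EA\le\eta LV_0/\lambda$, so $\lambda^2M\,\mathbb EA\le2h\Phi_0$. No initial entry remains at time $\tau$, and therefore $B_k\le A$ for $k\ge\tau$.

With $r=2(1-h)/M$, (2) gives $\mathbb EX_{\tau+t+1}\le(1-r)\mathbb EX_{\tau+t}+2\lambda^2\mathbb EA$. Since $e^{-rs}\le\eta\kappa=h/\omega$,

$$
\mathbb E\Phi_{\tau+s}\le e^{-rs}V_0+\Big(\frac1{1-h}+1\Big)\lambda^2M\,\mathbb EA\le7h\Phi_0 .
$$

Let $\sigma_1=\tau+s$ and repeat the construction from there. The strong Markov property gives $\mathbb E\Phi_{\sigma_j}\le(7h)^j\Phi_0$. Ville's inequality for $V$, started at $\sigma_j$, gives the tail bound.

By the Borel–Cantelli lemma, almost surely $\sup_{k\ge\sigma_j}X_k\le j^2(7h)^j$ for all large $j$. The rate follows from $\sigma_j/j\to\mathbb E\tau+s$. ∎

### Proof of Theorem 5.1

Let $f_i(x)=H_ix^2/2$, with $H_i=Li/(n+1)$ for $i<n$ and $H_n=L$. The mean is $\bar H=\frac L2+\frac L{n(n+1)}\ge\mu$. For large $n$, the $H_i$ have variance at least $cL^2$, and $|H_i-\bar H|\ge L/(n(n+1))$.

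The memory is $y_i=H_iw$ for a snapshot $w$, and

$$
x_+=(1-\lambda H_I)x+\lambda(H_I-\bar H)w=(1-\lambda\bar H)x-\lambda(H_I-\bar H)(x-w).\tag{5}
$$

Put $\mathcal N=|x|+|w|$. A step without a dual update moves $x$, and hence $\mathcal N$, by at most $h\mathcal N$. By (5), $|x_+|+|x|\ge\lambda|H_I-\bar H||w|$. A step with a dual update therefore has $\mathcal N_+=|x_+|+|x|\ge n^{-4}\mathcal N$. The same inequality, on the event that no update has occurred, gives the mean-square bound stated in Section 5.

We need two estimates, valid from any nonzero state and in the absence of dual updates. Let $\varepsilon=1/\log n$ and $s=\lfloor\varepsilon/h\rfloor$.

**(a)** *After one step, $P(|x|<n^{-4}\mathcal N)\le1/n$.*

If initially $|x|\ge\mathcal N/4$, the event is impossible. Otherwise $|x-w|\ge\mathcal N/2$, so the $n$ possible values of $x_+$ are at least $h\mathcal N/(2n+2)$ apart. At most one of them is that small.

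**(b)** *After $s$ steps, $P(|x|<\frac12\varepsilon\sqrt h\,\mathcal N)=o(1)$.*

Let $\mathcal N_0$ be the initial value. During these steps $x$ moves by at most $2\varepsilon\mathcal N_0$, so we may again assume that initially $|x-w|\ge\mathcal N_0/2$. In the last expression in (5), freeze $x-w$ at its initial value. This changes the final iterate by a sum of martingale differences with second moment at most $4\varepsilon^3h\mathcal N_0^2$. The change exceeds $\varepsilon\sqrt h\,\mathcal N_0$ with probability at most $4\varepsilon$.

The frozen iterate is a constant plus $s$ independent centered terms. Each is bounded by $h\mathcal N_0$, and their total variance is at least $c\,\varepsilon h\mathcal N_0^2$. By Berry–Esseen, its modulus is below $2\varepsilon\sqrt h\,\mathcal N_0$ with probability at most $C\sqrt\varepsilon+C/\sqrt s$. This proves (b).

Let $k_1<k_2<\cdots$ be the iterations with a dual update, and let $\vartheta_j=|x^{k_j}|/\mathcal N_{k_j}$. The snapshot at time $k_{j+1}$ is $x^{k_j}$. Together with the one-step bounds, this gives

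$$
\log\frac{\mathcal N_{k_j}}{\mathcal N_{k_{j+1}}}\le\xi_j:=\min\Big\{\log\frac1{\vartheta_j},\ 4\log n+2h(k_{j+1}-k_j)\Big\}.
$$

Condition on the history through iteration $k_{j-1}$. The gaps are geometric and independent of the sampled indices. Apply (a) to the last step before $k_j$, and (b) to the last $s$ steps. The gap is too short for this with probability at most $\eta$ and $\eta s=o(1)$, respectively. The conditional mean of $\xi_j$ is therefore at most

$$
\log\frac2{\varepsilon\sqrt h}+o(\log n)+\Big(\eta+\frac1n\Big)\Big(4\log n+\frac{2h}\eta\Big)=\Big(\frac12+o(1)\Big)\log\frac1h .
$$

For fixed $n$, the second moments of the $\xi_j$ are bounded. The martingale strong law, applied to even and odd $j$ separately, gives the same bound for the upper limit of their averages. The theorem follows from $k_j/j\to1/\eta$ and $\mathcal N_{k_{j+1}}=|x^{k_{j+1}}|+|x^{k_j}|$. ∎

### Proof of Theorem 5.2

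We take $n$ large. A probability is *negligible* if it is smaller than every power of $1/n$, uniformly in the starting state.

**The problem.** Use identical functions within each block. The algorithm then reduces to one with $m$ functions, and from now on indices range over $\{1,\dots,m\}$.

Let $d=\lfloor\min\{\kappa,m\}/2\rfloor\ge2$, and increase $\mu$ to $L/(2d)$. This restricts the problem class, preserves $h$ and $\eta M\le2$, and changes $m_*$ by at most a factor of two.

Distribute Kashin's $2d$ vectors as evenly as possible over the indices, so that $v_j$ is used $n_j\in[m/(4d),m/d]$ times. If index $i$ receives $u_i=v_j$, put

$$
f_i(x)=\tfrac12\langle x,H_ix\rangle,\qquad H_i=\frac{\mu m}{2n_j}u_iu_i^T .
$$

Then $x^\star=0$, and there is an absolute constant $c_*\in(0,1]$ such that:

- **(P1)** $\frac1m\sum_iH_i$ is $\mu$ times the identity, and $L/4\le\|H_i\|\le L$.
- **(P2)** For each $x$, at least $c_*m$ indices satisfy $\|H_ix\|\ge c_*\sqrt{L\mu}\,\|x\|$.
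- **(P3)** Each $u_i$ is orthogonal to at least $m/8$ of the $u_j$.

Property (P2) follows from Kashin's inequality, $\sum_j\langle v_j,x\rangle^2=2\|x\|^2$ and Paley–Zygmund.

The iteration is linear in $(x,y)$. With $e_i=y_i-H_ix$ and $\bar e=\frac1m\sum_ie_i$, it reads

$$
x_+=(1-\lambda\mu)x+\lambda(e_I-\bar e).\tag{6}
$$

Both $y_i$ and $e_i$ are parallel to $u_i$. Write $\|e\|_m^2=\frac1m\sum_i\|e_i\|^2$. By (P3),

$$
\|e-\bar e\|_m^2=\frac1{2m^2}\sum_{i,j}\|e_i-e_j\|^2\ge\frac18\|e\|_m^2.\tag{7}
$$

While a nonzero initial entry $y_i^0$ survives, (6) and (7) give $\mathbb E_kX_{k+1}\ge\lambda^2\|y_i^0-H_ix^k\|^2/(8m)$. This proves the mean-square bound stated in Section 5.

**Parameters.** Put

$$
R=\lceil\log^2n\rceil,\qquad K=R\lceil\eta m\rceil,\qquad\varphi=K/m,\qquad W=\lfloor m_*/R^2\rfloor,
$$

$$
N=\lfloor1/\eta\rfloor,\qquad\Theta=\frac{\varphi W}{2R\eta},\qquad T=\Big\lfloor\frac{1-\eta}\eta\log\frac W{R^2}\Big\rfloor .
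$$

Since $m_*\ge n^{c_0}$ and $\eta M\le2$,

$$
\varphi\ge R\eta,\qquad\varphi W\le4/R,\qquad(1-\eta)^T\ge R^2/W,\qquad N\le T\sim\eta^{-1}\log m_* .
$$

A state is *$r$-rich* if at least $K$ stored entries have norm at least $c_*\sqrt{L\mu}\,r$. A time $k$ is *$r$-high* if $\|x^k\|\ge r$. By (P2), the initial state is $\|x^0\|$-rich.

All the samplings satisfy (1), which has two consequences. First, iterating (1) bounds the generating function of the number of entries in a set $A$ that survive $t$ iterations by that of a binomial variable with parameters $|A|$ and $(1-\eta)^t$. Second, for $\mathcal F_k$-measurable sets $A_k$ and any real $s$,

$$
\exp\Big(s\sum_{k<t}|A_k\cap U^k|-\eta(e^s-1)\sum_{k<t}|A_k|\Big)
$$

is a supermartingale. Chernoff bounds thus apply to both kinds of count.

**Step 1: Short times.** Let $S_k=B_k+L\mu X_k$. From any state, and for $t\le M/R^2$,

$$
\mathbb E\|e^t\|_m^2\le4S_0,\qquad\mathbb E\|e^t-e^0\|_m^2=o(1)\,S_0.\tag{8}
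$$

Indeed, $G_k=\mu X_k$, so (2) gives $\mathbb E_kS_{k+1}\le(1+3/M)S_k$ and hence $\mathbb ES_t\le2S_0$. The first claim follows from $\frac1m\sum_i\|H_ix\|^2\le L\mu\|x\|^2$.

An entry changes only when it is overwritten, so

$$
\mathbb E\|y^t-y^0\|_m^2\le2\eta\sum_{k<t}(L\mu\,\mathbb EX_k+B_0)\le6\eta tS_0 .
$$

By (6) and $\lambda^2L\mu M=h$, we also have $L\mu\,\mathbb E\|x^t-x^0\|^2\le(R^{-4}+4h)S_0$. Since $\eta t\le2/R^2$, the second claim follows.

**Step 2: Switching one index.** *Suppose that $\|y_i^k\|\ge a$, that $\|x^k\|<r\le\lambda a/8$, and that $u_j\perp u_i$. Let $E_k$ be the event that at least $W/2$ of the times $k+1,\dots,k+W$ are $r$-high. Then*

$$
P(E_k\mid\mathcal F_k,I^k=i)+P(E_k\mid\mathcal F_k,I^k=j)\ge\tfrac12.\tag{9}
$$

Couple the two continuations by giving them the same later draws and, except for SAGA, the same $U^k$. By linearity, their difference is itself a run of the algorithm. It starts at time $k+1$ from the primal point $\Delta=\lambda(e_i^k-e_j^k)$. Since $Lr\le a/2$,

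$$
\|\Delta\|^2=\lambda^2\big(\|e_i^k\|^2+\|e_j^k\|^2\big)\ge(\lambda a/2)^2\ge(4r)^2 .
$$

The memory of the difference is zero, except for SAGA, where it consists of $-e_i^k$ and $e_j^k$. Its initial value of $S$ therefore satisfies $\lambda^2WS\le(W/m+h)\|\Delta\|^2=o(\|\Delta\|^2)$.

Divide (6) by the powers of $1-\lambda\mu$ to obtain a martingale. By (8) and Kolmogorov's inequality, with probability at least $\frac12$ the primal difference has norm at least $\|\Delta\|/2\ge2r$ at all $W$ times. At each such time one of the two runs is $r$-high, so $E_k$ holds for one of them. This proves (9).

**Step 3: From the iterate to the memory.** *From any state and for any $r>0$, it has negligible probability that at least $\Theta$ times in $[0,N)$ are $r$-high and yet the state at time $T$ is not $r$-rich.*

Let $A_k^-$ be the set of entries with norm at least $a=c_*\sqrt{L\mu}\,r$. Let $A_k^+$ be the set of other indices with $\|H_ix^k\|\ge a$. Then

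$$
|A_{k+1}^-|\ge|A_k^-|+|A_k^+\cap U^k|-|A_k^-\cap U^k| .
$$

Put $Z=c_*\eta m\Theta/16=c_*KW/(32R)$, so that $R\le Z=o(m)$. Let $\sigma$ be the first time at which $|A_k^-|\ge Z$. At a high time before $\sigma$, (P2) gives $|A_k^+|\ge c_*m/2$.

If there are at least $\Theta$ high times and $\sigma>N$, then

$$
\eta\sum_{k<N}|A_k^+|\ge8Z,\qquad\eta\sum_{k<N}|A_k^-|\le Z .
$$

Outside an event of negligible probability, the gains then total at least $4Z$ and the losses at most $2Z$. This contradicts $\sigma>N$.

If $\sigma\le N$, each entry of $A_\sigma^-$ survives until time $T$ with probability at least $R^2/W$. The expected number of survivors is at least $c_*KR/32\ge2K$. Fewer than $K$ survive with negligible probability.

**Step 4: From the memory to the iterate.** *Let $\gamma^2=c_1h/(R^2m_*)$, with $c_1$ a small absolute constant. From an $r$-rich state, at least $\Theta$ times in $[0,N)$ are $\gamma r$-high, except with negligible probability.*

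Put $a=c_*\sqrt{L\mu}\,r$. Let $\mathcal S_k$ be the event that at least $K/8$ of the initial entries of norm at least $a$ survive until time $k$. These events decrease in $k$, and $\mathcal S_N$ fails with negligible probability. In this step, high means $\gamma r$-high.

*Case $m\ge M/R^2$.* Here $\gamma^2\le c_1\lambda^2L\mu$, so $\gamma r\le\lambda a/8$ for small $c_1$. Call $k$ *open* if it is not high and $\mathcal S_k$ holds. With $E_k$ defined for the level $\gamma r$, let

$$
J_k=\{j:P(E_k\mid\mathcal F_k,I^k=j)\ge\tfrac14\}.
$$

At an open time, (9) and (P3) show that $J_k$ either contains all entries of norm at least $a$ or has at least $m/8$ elements. In both cases $P(I^k\in J_k\mid\mathcal F_k)\ge\varphi/8$.

Let $\ell=\lceil1/\varphi\rceil\ge W$, and divide $[0,N)$ into segments of length $3\ell$, discarding the remainder. There are at least $c\varphi/\eta\ge cR$ segments. A segment *succeeds* if it contains at least $W/2$ high times or if $\mathcal S$ has failed by its end. Consider its first $2\ell$ times.

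- If $I^k\in J_k$ at some open time, then from the first such time the segment succeeds with conditional probability at least $\frac14$.
- If this never happens and fewer than $\ell$ times are open, the segment succeeds.
- The remaining event has probability at most $(1-\varphi/8)^\ell\le e^{-1/8}$.

Given the past, each segment thus succeeds with probability at least $(1-e^{-1/8})/4$. A constant fraction of the segments succeed, except with negligible probability. On $\mathcal S_N$ this yields at least $c\varphi W/\eta\ge\Theta$ high times.

*Case $m<M/R^2$.* Let $t=\lfloor M/R^2\rfloor\ge m$. Starting from any state, freeze $e$ in (6) to obtain

$$
Y=(1-\lambda\mu)^tx^0+\lambda\sum_{k<t}(1-\lambda\mu)^{t-1-k}\big(e^0_{I^k}-\bar e^0\big).
$$

By (8) and $\lambda^2tL\mu\le h$, we have $\mathbb E\|x^t-Y\|^2=o(X_0+\lambda^2tB_0)$.

Put $v=\|e^0-\bar e^0\|_m^2$. By (7), $v\ge(B_0/2-L\mu X_0)/8$, and therefore

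$$
\mathbb E\|Y\|^2\ge c(X_0+\lambda^2tv)\ge c(X_0+\lambda^2tB_0).
$$

The summands in $Y$ are independent and centered, with squared norms at most $\lambda^2mv\le\lambda^2tv$. Hence $\mathbb E\|Y\|^4\le C(\mathbb E\|Y\|^2)^2$. By Paley–Zygmund, $X_t\ge c\lambda^2tB_0$ with probability at least $c$.

Apply this from time $k$. On $\mathcal S_k$ we have $B_k\ge a^2/m$, so $\lambda^2tB_k\ge chr^2/(R^2m)$. For small $c_1$, time $k+t$ is then high with conditional probability at least $c$.

Each residue class modulo $t$ provides at least $cR^2$ successive trials in $[0,N)$. Count a trial as successful also if $\mathcal S_k$ has failed. Chernoff's bound and a union bound over the at most $2n$ classes give at least $cN\ge\Theta$ high times, except with negligible probability.

**Step 5: Proof of claim 1.** By Steps 3 and 4, the following holds except with a negligible probability $\pi_n$. A period of $T$ iterations that starts in an $r$-rich state contains a $\gamma r$-high time and ends in a $\gamma r$-rich state. Moreover,

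$$
T^{-1}\log(1/\gamma^2)\sim\bar\rho.\tag{10}
$$

Let $j=\lceil k/T\rceil$. With probability at least $1-(j+1)\pi_n\to1$, the first $j+1$ periods all behave in this way. The last of them contains a time $t\ge k$ with $X_t\ge\gamma^{2(j+1)}X_0$. Since $k/T\to\infty$, claim 1 follows from (10).

**Step 6: Proof of claim 2.** For SAGA, $m=n$ and $\Theta=W/2$. We bound the damage done by a failed period and show that the run recovers. Put $\mathcal N=\max\{\|x\|,\max_i\|y_i\|/L\}$.

*Every iteration satisfies $\mathcal N_+\ge n^{-2}\mathcal N$.* The new entry is $H_Ix$, so (P1) gives $|\langle x,u_I\rangle|\le4\mathcal N_+$. The vector

$$
x+\lambda(1-\tfrac1n)y_I=x_++\lambda H_Ix+\frac\lambda n\sum_{i\ne I}y_i
$$

has norm at most $2\mathcal N_+$. Since $y_I$ is parallel to $u_I$, it follows that $\lambda(1-\frac1n)\|y_I\|\le6\mathcal N_+$ and $\|x\|\le8\mathcal N_+$. Hence $\mathcal N\le12\mathcal N_+/h\le n^2\mathcal N_+$.

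*From any nonzero state, the state at time $T$ is $n^{-2}\mathcal N_0$-rich with probability at least $c/n$.* Let $a=c_*\sqrt{L\mu}\,\mathcal N_0$ and $r=\lambda a/8\ge n^{-2}\mathcal N_0$. With probability at least $c$, some entry has norm at least $a$ at time $1$: either such an entry already exists and survives, or (P2) applies. With probability at least $\frac12$, it survives $W$ more iterations.

Then either all of the times $1,\dots,W$ are $r$-high, or the entry is present at the first one that is not. At that stopping time, (9) gives $W/2$ high times with conditional probability at least $1/(2n)$. Since $2W<N$, Step 3 proves the assertion.

Now define levels, starting from $r_0=\|x^0\|$. Let $\chi_j$ indicate that the state at time $jT$ is *not* $r_j$-rich. Call period $j$ *good* if $\chi_j=0$ and the period behaves as in Step 5. Set $r_{j+1}=\gamma r_j$ after a good period, and $r_{j+1}=n^{-2T}r_j$ otherwise.

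An $r$-rich state has $\mathcal N\ge r/n$. By the first assertion and induction, $\mathcal N_{jT}\ge r_j/n$ for every $j$. The second assertion then gives

$$
\mathbb E[\chi_{j+1}\mid\mathcal F_{jT}]\le\pi_n+(1-c/n)\chi_j .
$$

By the martingale strong law, the upper density of the $j$ with $\chi_j=1$ is almost surely at most $Cn\pi_n$. The same then holds for the periods that are not good. Consequently,

$$
\limsup_{j\to\infty}-\frac{\log r_j^2}{jT}\le\frac{\log(1/\gamma^2)}T+Cn\pi_n\log n=(1+o(1))\bar\rho .
$$

Infinitely many periods are good, and a good period $j$ contains a time with $X_t\ge r_{j+1}^2$. This proves claim 2. ∎

## Appendix C Proofs of Corollaries

**Proof of Corollaries 6.1 and 6.3.** Apply Theorem 4.1 with $\delta=1/\log n$. Since $m_*\ge n^{c_0}$, we have $\eta/\theta\sim\bar\rho$. Thus $\rho^\star\ge(1-o(1))\bar\rho$ whenever $\liminf2\lambda\mu/\bar\rho\ge1$.

For SAGA, $M\le2n$ gives $\log m_*\sim\log M$, and $M\ge1/h$ gives $\bar\rho\le(2+o(1))/n$. The condition therefore holds, and claim 2 of Theorem 5.2 completes Corollary 6.1.

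For Corollary 6.3, take $t=n^{2/\theta}$ in the tail bound, which then tends to zero. We have $\log t=O(\log n)$ and $\Phi_0\le(1+h\kappa)X_0\le nX_0$. Both factors are $e^{o(\bar\rho k)}$. Claim 1 of Theorem 5.2 gives the opposite inequality. ∎

**Proof of Corollary 6.2.** In Theorem 4.2, $\mathbb E\tau=1/\eta$ and $\eta s\le\eta+\eta M\log n\to0$. Hence $\rho^\star\ge(1-o(1))\eta\log(1/h)$. Theorem 5.1 gives the opposite inequality. ∎

**Proof of Corollary 7.1.** Both parameter choices satisfy Assumption 5.1 with $c_0/2$ in place of $c_0$. The first formula is Corollary 6.1. For the second, $1+n\eta\sim n\eta$ and $\log(1/h)\sim\log(n/\kappa)$, so Corollary 6.2 applies.

If $\eta$ is of order $(n\kappa)^{-1/2}$, then $h\ge\eta\kappa/2$ gives $\log(1/h)\le(\frac12+o(1))\log(n/\kappa)$. Theorem 5.1 and $\mathcal C\ge n\eta/\rho^\star$ finish the proof. ∎

## References

[1] L. Arnold. A formula connecting sample and moment stability of linear stochastic systems. *SIAM J. Appl. Math.* 44, 1984.

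[2] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

[3] L. Condat and P. Richtárik. MURANA: A generic framework for stochastic variance-reduced optimization. *Mathematical and Scientific Machine Learning*, 2022.

[4] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[5] R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[7] T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. *NeurIPS*, 2015.

[8] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

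[9] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

[10] D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

[11] M. Morin and P. Giselsson. Sampling and update frequencies in proximal variance-reduced stochastic gradient methods. arXiv:2002.05545, 2020.

[12] C. Poon, J. Liang and C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. arXiv:1802.02554, 2018.

[13] X. Qian, Z. Qu and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. arXiv:1906.01481, 2019.

[14] F. Zhu, R. W. Heath Jr. and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
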